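# THE ORDER OF THE BEST GAUSSIAN COUPLING FOR MONOTONE FUNCTIONS OF ORDER STATISTICS UNDER AN ARBITRARY WEIGHT MEASURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_{N1}\le\cdots\le X_{NN}$ be the order statistics of $N\ge2$ independent uniform $(0,1)$ rv's, so that $F_N^{-1}(t)=X_{N,\lceil Nt\rceil}$. Let $\nu$ be a $\sigma$-finite measure on $(0,1)$, let $g$ be a Borel function differentiable a.e. $\nu$, and let $U$ be a Brownian bridge. Put

$$V_N(t)=N^{1/2}[F_N^{-1}(t)-t],\qquad L_N=N^{1/2}[g\circ F_N^{-1}-g],\qquad L_0=g'U .$$

By a *construction* we mean any joint distribution of the sample and $U$ with these marginals.

Shorack [12] obtains asymptotic normality of linear combinations of the $g(X_{Ni})$ from his Theorem 4.1. It says that, under regularity conditions and with $L_N$ cut off near 0 and 1, a special construction makes $\int|L_N-L_0|\,d\nu\to_p0$. His $\nu$ is the total variation of the limiting weight measure, and it may be continuous, atomic or singular. We ask how small this error can be made by any construction. For $1\le p<\infty$ let

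$$\Delta_N=\inf\Big(E\int|L_N-L_0|^p\,d\nu\Big)^{1/p},\tag{1.1}$$

the infimum being over all constructions. The norm of [12] corresponds to $p=1$.

The answer involves a count of the scales at which a measure branches. Let $B_j(t)=[t-2^{-j},t+2^{-j}]$. For a finite measure $\mu$ on $(0,1)$ and $t$ in its support define

$$\lambda_j(t)=1-\frac{\mu(B_{j+1}(t))}{\mu(B_j(t))},\qquad \Lambda_N(t)=\sum_{0\le j\le\log_2N}\lambda_j(t).\tag{1.2}$$

Suppose that $d\mu=|g'|^p\,d\nu$ is finite, and let

$$R_N=\Big(E\int|L_N-g'V_N|^p\,d\nu\Big)^{1/p},\qquad K_N=N^{-1/2}\Big(\int(1+\Lambda_N)^{p/2}\,d\mu\Big)^{1/p},\qquad \kappa_N=N^{-1/2}\mu(0,1)^{1/p}.$$

The linearization error $R_N$ depends only on one-dimensional beta distributions, and it vanishes when $g(t)=t$. Our main result, Theorem 6.1, is that for every monotone $g$ and every $\nu$ with $\mu$ finite,

$$\Delta_N+\kappa_N\ \asymp\ R_N+K_N ,\tag{1.3}$$

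with constants depending only on $p$. Thus $\Delta_N$ is determined up to constant factors and an additive term of order $\kappa_N$. Some consequences follow.

(i) For such $g$ and $\nu$, the rate $N^{-1/2}$ is impossible unless $\mu$ is purely atomic. Corollary 6.1 says exactly when it is attained.

(ii) For $g(t)=t$, every rate $(\phi(N)/N)^{1/2}$ with $1\le\phi\uparrow\infty$ and $\phi(4N)\le\phi(N)+1$ is the best possible rate for some continuous $\nu$.

(iii) For $p=1$ and Lebesgue $\nu$, the order of $N^{1/2}\Delta_N$ is $\log N$ for a normal sample and $(\log N)^{3/2}$ for an exponential sample.

Sections 2 and 3 are preparatory. Section 4 gives a construction adapted to $\mu$, and Section 5 shows that no construction does essentially better. Section 6 proves (1.3) and (i)–(iii). These results concern moments. Section 7 gives a lower bound in probability when $g$ is locally smooth and $\nu$ has positive local dimension; we do not determine the rate in probability for every $\nu$. Earlier work, and the sources of the methods, are discussed in Section 8.

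We write $\|\cdot\|_p$ for the $L^p$ norm of an rv. In Sections 2–5, $c$ and $C$ are positive absolute constants, and $c_p$ and $C_p$ depend only on $p$. Their values may change from line to line.

## 2. Reduction to partial sums.

Recall that the quantile coupling of two laws on the line minimizes the $L^p$ distance for all $p\ge1$ at once. We use the following result of Bobkov [4], due to Rio [11] for $p\le2$. A standardized sum of $a$ i.i.d. rv's having a finite moment of order $p+2$ can be coupled with a standard normal rv at $L^p$ distance $O(a^{-1/2})$. In particular, a gamma rv $G_a$ with integer shape $a\ge1$ and its standard normal quantile transform $\zeta$ satisfy

$$\|G_a-a-a^{1/2}\zeta\|_p\le C_p .\tag{2.1}$$

**Lemma 2.1.** *Let $\beta$ be beta $(a,b)$ with integers $a,b\ge1$, let $\theta=a/(a+b)$, and let $\zeta$ be the standard normal quantile transform of $\beta$. Then*

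$$\|\beta-\theta\|_p\le \frac{C_p\,a^{1/2}}{a+b},\qquad \Big\|(a+b)(\beta-\theta)-\Big(\frac{ab}{a+b}\Big)^{1/2}\zeta\Big\|_p\le C_p .$$

**Proof.** Write $\beta=G_a/G$, where $G=G_a+G_b$ with independent summands. Then $G$ is independent of $\beta$, and

$$G(\beta-\theta)=(1-\theta)(G_a-a)-\theta(G_b-b).$$

The right side has norm at most $C_pa^{1/2}$, and $\|G\|_p\ge a+b$. This gives the first bound. By (2.1) the right side is within $C_p$ of a centered normal rv with variance $ab/(a+b)$. Also $\|(G-a-b)(\beta-\theta)\|_p\le C_p$, by independence and the first bound. So some coupling satisfies the second bound, and hence the quantile coupling does. □

Let $n=N+1$, $X_{N0}=0$, $X_{Nn}=1$, $k(t)=\lceil Nt\rceil$ and

$$D(k)=nX_{Nk}-k-n^{1/2}U(k/n),\qquad 0\le k\le n .$$

**Lemma 2.2.** *Any construction can be enlarged to carry a random walk $S$ with centered standard exponential steps and a random walk $W$ with standard normal steps such that, for every $t$ and $k=k(t)$,*

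$$\|N^{1/2}[V_N(t)-U(t)]-D(k)\|_p\le C_p,\qquad \|S(k)-W(k)-D(k)\|_p\le C_p .$$

**Proof.** The rv's $N^{1/2}V_N(t)$ and $nX_{Nk}-k$ differ by at most 1. Since $|t-k/n|\le1/N$, the normal rv $N^{1/2}U(t)-n^{1/2}U(k/n)$ has bounded variance. This proves the first bound.

Next adjoin an independent pair $(G_n,\zeta)$ satisfying (2.1), and put

$$S(k)=G_nX_{Nk}-k,\qquad W(k)=n^{1/2}U(k/n)+kn^{-1/2}\zeta .$$

These have the stated laws, and

$$S(k)-W(k)-D(k)=(G_n-n)(X_{Nk}-k/n)+(k/n)(G_n-n-n^{1/2}\zeta).$$

Apply independence, Lemma 2.1 and (2.1). □

## 3. Counting scales.

In Sections 3–5, $\mu$ is an arbitrary probability measure on $(0,1)$. We identify the integer $k$ with the cell $((k-1)/N,k/N]$. Thus a set of integers has a $\mu$-mass, and a function of $k$ is a function of $t$. We ignore the $\mu$-null set of points lying outside the support or in cells of mass zero. Note that (1.2) gives $\lambda_j=0$ for $j<0$.

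Let $m=\lceil\log_2N\rceil$, and let the shift $u$ be uniform on $\{0,\dots,2^m-1\}$. For $0\le i\le m$ let $\mathcal G_i$ consist of the integer intervals $(u+a2^i,\,u+(a+1)2^i]$, $a\in\mathbb Z$. Write $|I|$ for the number of integers in $I$, and $I_i(t)$ for the member of $\mathcal G_i$ containing $t$. As a subset of the line, $I_i(t)$ has length $2^i/N\in[2^{i-m},2^{i-m+1})$.

For $0\le s\le i$ the ball $B_{m-i+s}(t)$ contains at most $3\cdot2^{i-s}$ multiples of $1/N$. Each of them is an endpoint of $\mathcal G_i$ with probability $2^{-i}$. Hence

$$P_u\big(B_{m-i+s}(t)\not\subset I_i(t)\big)\le3\cdot2^{-s}.\tag{3.1}$$

We compare $\Lambda_N$ with two counts on these grids, one for each half of (1.3).

**Definition 3.1.** Of the two halves of a member of $\mathcal G_i$, $i\ge1$, the one of larger mass is *heavy* and the other is *light*. In a tie the left half is heavy. Let $H(t)$ be the number of $i<m$ for which $I_i(t)$ is light.

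**Lemma 3.1.** *For $q\ge1$ we have $E_uH(t)^q\le C_q(1+\Lambda_N(t))^q$.*

**Proof.** Drop $t$ from the notation. Clearly $H\le2\sum_{i<m}[1-\mu(I_i)/\mu(I_{i+1})]$, and $I_{i+1}\subset B_{m-i-2}$. Let $\rho_i$ be the least $s\in\{0,\dots,i\}$ with $B_{m-i+s}\subset I_i$, and let $\rho_i=\infty$ if there is none. Since $1-\prod(1-\lambda_j)\le\sum\lambda_j$,

$$1-\frac{\mu(I_i)}{\mu(I_{i+1})}\le1\{\rho_i>i\}+\sum_{s=-2}^{i-1}1\{\rho_i>s\}\,\lambda_{m-i+s}.$$

By (3.1) the indicator $1\{\rho_i>s\}$ has $L^q$ norm at most $3\cdot2^{-s/q}$ for $s\le i$. For fixed $s$, the $\lambda_{m-i+s}$ occurring here sum over $i$ to at most $\Lambda_N$. Minkowski's inequality finishes the proof. □

**Definition 3.2.** Fix $u$, a residue $v$ modulo 6, and $i_1\le m$. The associated *forest* has as its *nodes* the members of positive mass of the grids $\mathcal G_i$ with $6\le i\le i_1$ and $i\equiv v$. A node $I$ is the union of 64 *children* in $\mathcal G_{i-6}$. Let $q_1,\dots,q_{64}$ be their conditional masses given $I$, from left to right. Put

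$$\pi_I=\max_{|a-b|\ge2}\min(q_a,q_b),\qquad \Pi(t)=\sum_{I\ni t}\pi_I .$$

**Lemma 3.2.** (a) *For each $p\ge1$ some forest satisfies*
$$\int(1+\Lambda_N)^{p/2}d\mu\le C_p\int(1+\Pi)^{p/2}d\mu .$$

(b) *For each $i_1\le m$ some forest with this $i_1$ satisfies*
$$\int\Pi\,d\mu\ge c\sum_{i=6}^{i_1}\int\lambda_{m-i+3}\,d\mu .$$

**Proof.** For $t$ in child $a$ of a node $I$, put $Q_a=\sum_{|b-a|\ge2}q_b$ and $y_I(t)=Q_a/(Q_a+q_a)$. Let $Y(t)=\sum_{I\ni t}y_I(t)$. The conditional mean of $y_I$ on $I$ is at most

$$\sum_{|a-b|\ge2}\frac{q_aq_b}{q_a+q_b}\le2^{12}\pi_I .$$

Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives

$$\int Y\,d\mu\le2^{12}\int\Pi\,d\mu,\qquad \int\exp(Y-2^{13}\Pi)\,d\mu\le1 .\tag{3.2}$$

Let $I=I_i(t)$ be a node and $j=m-i+3$. The ball $B_{j+1}(t)$ contains the child holding $t$ and the adjacent children. So if $B_j(t)\subset I$, then $\lambda_j(t)\le y_I(t)$. By (3.1) this inclusion has probability at least $\frac12$. Therefore $Y(t)\ge Y'(t)$, where

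$$Y'(t)=\sum_{6\le i\le i_1,\ i\equiv v}\lambda_{m-i+3}(t)\,1\{B_{m-i+3}(t)\subset I_i(t)\}.$$

With $v$ uniform and independent of $u$, we have $E_{u,v}Y'(t)\ge\frac1{12}\sum_{i=6}^{i_1}\lambda_{m-i+3}(t)$. This and (3.2) prove (b).

For (a) take $i_1=m$. Then $0\le Y'\le\Lambda_N$ and $E_{u,v}Y'\ge(\Lambda_N-6)/12$. Wherever $\Lambda_N\ge12$ it follows that $P_{u,v}(Y'\ge\Lambda_N/48)\ge1/48$. Hence $(1+\Lambda_N)^{p/2}\le C_pE_{u,v}(1+Y)^{p/2}$. By (3.2) the positive part of $Y-2^{13}\Pi$ has bounded $\mu$-moments of every order. Integrate, and choose a suitable $(u,v)$. □

## 4. A construction adapted to $\mu$.

**Theorem 4.1.** *There is a construction, depending on $\mu$ and $N$, such that for all $p\ge1$ and $\mu$-a.e. $t$*

$$\|V_N(t)-U(t)\|_p\le C_pN^{-1/2}(1+\Lambda_N(t))^{1/2}.$$

**Proof.** We first attach a construction to any ordering of $1,\dots,N$. Start with the points $0$ and $n$, and insert the others in the given order. When $z$ is inserted, let $a<z<b$ be its neighbors among the points already present. Put $\theta=(z-a)/(b-a)$ and $\sigma^2=(z-a)(b-z)/(b-a)$.

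Take $\beta_z$ to be beta $(z-a,b-z)$, independent of all earlier choices, and let $\zeta_z$ be its normal quantile transform. Set

$$X_{Nz}=X_{Na}+(X_{Nb}-X_{Na})\beta_z,\qquad U(z/n)=(1-\theta)U(a/n)+\theta U(b/n)+n^{-1/2}\sigma\zeta_z .$$

These are the correct conditional laws for uniform order statistics and for a Brownian bridge. Complete $U$ by independent bridges between the points $k/n$. The rv's

$$\eta_z=D(z)-(1-\theta)D(a)-\theta D(b)=n(X_{Nb}-X_{Na})(\beta_z-\theta)-\sigma\zeta_z$$

are martingale differences in the order of insertion. By Lemma 2.1,

$$\|\eta_z\|_p\le C_p+\|n(X_{Nb}-X_{Na})-(b-a)\|_p\,\|\beta_z-\theta\|_p\le C_p .$$

Let $\tau_z$ be the piecewise linear tent with base $[a,b]$ and value 1 at $z$. Then $D(k)=\sum_z\tau_z(k)\eta_z$. For $p\ge2$, Burkholder's inequality [5] and Minkowski's inequality give

$$\|D(k)\|_p\le C_p\Big(\sum_z\tau_z(k)^2\Big)^{1/2}.\tag{4.1}$$

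We now choose the order, given $u$. The *leader* of a grid interval of positive mass is the integer reached from it by passing repeatedly to the heavy half. First insert the endpoint of $\mathcal G_m$ lying in $[1,N]$, if there is one. Then, for $i=m,\dots,1$ and each $I\in\mathcal G_i$, insert the leader of $I$ (if $\mu(I)>0$) and then the midpoint of $I$. Skip any point that is already present or lies outside $[1,N]$. We claim that, for $k=k(t)$,

$$\sum_z\tau_z(k)^2\le5(1+H(t)).\tag{4.2}$$

The first point contributes at most 1. Points inserted for intervals not containing $k$ contribute nothing. Cut the chain $I_m(t)\supset\cdots\supset I_0(t)$ just before each light interval. This gives $1+H(t)$ runs, and the intervals of one run have a common leader $\ell$. That leader and the midpoint of the last interval of the run contribute at most 2.

Consider any other midpoint $z$ of the run. Both $k$ and $\ell$ lie in the same half of its interval, and $\ell$ is already present. So $\tau_z(k)>0$ only if $\ell<k\le z$ or $z\le k<\ell$, and then $\tau_z(k)\le|k-\ell|/|z-\ell|\le1$.

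Let $z$ and $z'$ be two such midpoints, with $z'$ belonging to the smaller interval $I'$. They lie on the same side of $\ell$, and $|z-z'|\ge|I'|/2\ge|z'-\ell|$. Hence $|z-\ell|\ge2|z'-\ell|$. These midpoints therefore contribute at most $1+\frac14+\frac1{16}+\cdots=\frac43$, which proves (4.2).

Finally choose $u$ at random; a mixture of constructions is a construction. For $p\ge2$ the theorem follows from (4.1), (4.2) and Lemmas 3.1 and 2.2. The case $p=2$ implies the case $p<2$. □

## 5. The lower bound.

For $x\in\mathbb R^N$ let $s_x(k)=x_1+\cdots+x_k$. Let $\xi$ have i.i.d. coordinates $\xi_k=e_k-1$ with $e_k$ standard exponential, and let $\zeta$ have i.i.d. standard normal coordinates. We construct one functional that detects the skewness of $\xi$ at all branching scales together, and whose Lipschitz constant is only the square root of their number.

**Lemma 5.1.** *There is an absolute constant $A_0$ with the following property. For every forest and every $A\ge A_0$ there is a bounded function $\Psi$ on $\mathbb R^N$ such that*

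$$|\Psi(x)-\Psi(x')|\le2A^{1/2}\int|s_x-s_{x'}|\,d\mu,\tag{5.1}$$

$$E\Psi(\zeta)-E\Psi(\xi)\ge c\int\min(\Pi,A)\,d\mu,\tag{5.2}$$

$$\operatorname{Var}\Psi(\xi),\ \operatorname{Var}\Psi(\zeta)\le2\max_I\mu(I)|I|,\tag{5.3}$$

*the maximum being over the nodes.*

**Proof.** Only nodes with $\pi_I>0$ are used. For such a node let $I^-$ and $I^+$ be the left and right members of a pair of children attaining $\pi_I$. Put

$$\alpha_I=\pi_I\mu(I),\qquad \psi_I=\alpha_I\Big(\frac{1_{I^+}}{\mu(I^+)}-\frac{1_{I^-}}{\mu(I^-)}\Big).$$

Then $\alpha_I\le\mu(I)/2$, $|\psi_I|\le1$, $\int\psi_I\,d\mu=0$ and $\int|\psi_I|\,d\mu=2\alpha_I$. If $J\supsetneq I$, then $\psi_J$ has a constant value $\psi_J(I)$ on $I$.

Call $I$ *active* if $\sum_{J\supsetneq I}|\psi_J(I)|\le A$. All sums over nodes below are over active nodes. Let $\Sigma=\sum\alpha_I$, and assume $A\ge1$. Then

$$\sum_I|\psi_I|\le2A,\qquad 3\Sigma\ge\int\min(\Pi,A)\,d\mu .\tag{5.4}$$

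For the second inequality, observe that at each $t$ either $\sum_{I\ni t}\pi_I=\Pi(t)$ or $\sum_I|\psi_I(t)|>A$. These two sums have integrals $\Sigma$ and $2\Sigma$.

We can write

$$\int\psi_Is_x\,d\mu=\alpha_I\sum_kw_{Ik}x_k .$$

Here $0\le w_{Ik}\le1$, $w_{Ik}=0$ off $I$, and $w_{Ik}=1$ for $k$ between $I^-$ and $I^+$. There are at least $|I|/64$ such $k$, all in $[1,N]$. Let $\delta=10^{-3}$ and $\varepsilon=\delta A^{-1/2}$, and define

$$Z_I=\delta|I|^{-1/2}\sum_kw_{Ik}x_k,\qquad M_I=\varepsilon\sum_{J\supsetneq I}\psi_J(I)\cos Z_J,$$

$$\Psi=\sum_I\alpha_I|I|^{1/2}\sin Z_I\cos M_I .$$

*Proof of (5.1).* The derivative of $\Psi$ in a direction $y$ is $\delta\int\Gamma s_y\,d\mu$, where

$$\Gamma=\sum_J(\cos Z_J\cos M_J+r_J)\psi_J,\qquad r_J=\frac{\varepsilon\sin Z_J}{\alpha_J|J|^{1/2}}\sum_{I\subsetneq J}\alpha_I|I|^{1/2}\psi_J(I)\sin Z_I\sin M_I .$$

The nodes $i$ generations below $J$ have $|I|^{1/2}=8^{-i}|J|^{1/2}$, and for them $\sum\alpha_I|\psi_J(I)|\le\frac12\int|\psi_J|\,d\mu=\alpha_J$. Thus $|r_J|\le\varepsilon/7$.

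Fix $t$, and list the active nodes containing it as $J_1\supset\cdots\supset J_l$. Put $M_1=0$ and $M_{i+1}=M_i+\varepsilon\psi_{J_i}(t)\cos Z_{J_i}$, so that $M_i=M_{J_i}$ for $i\le l$. Then

$$\varepsilon\sum_J\psi_J(t)\cos Z_J\cos M_J=\sum_i(M_{i+1}-M_i)\cos M_i .$$

By Taylor's formula the right side differs from $\sin M_{l+1}$ by at most $\frac12\sum(M_{i+1}-M_i)^2$, which is at most $\varepsilon^2A=\delta^2$ by (5.4). Hence

$$\delta|\Gamma|\le A^{1/2}(1+\delta^2)+2A\delta\varepsilon/7\le2A^{1/2}.$$

Integration along the segment from $x$ to $x'$ gives (5.1).

*Proof of (5.3).* The same derivative formula gives $|\partial_k\Psi|\le\sum_{J\ni k}\mu(J)$. By the Efron–Stein inequality, either variance is at most $\sum_k(\sum_{J\ni k}\mu(J))^2$. The generation $i$ steps below the top has $\sum\mu(J)^2|J|\le64^{-i}\max_I\mu(I)|I|$. Minkowski's inequality over the generations gives (5.3).

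*Proof of (5.2).* Take $\xi$ and $\zeta$ independent, and let $x^s=s^{1/2}\xi+(1-s)^{1/2}\zeta$. Integration by parts gives $E[\xi_kf(\xi_k)]=E[e_kf'(\xi_k)]$ and $E[\zeta_kf(\zeta_k)]=Ef'(\zeta_k)$ for smooth $f$ with bounded derivative. Therefore

$$\frac d{ds}E\Psi(x^s)=\frac12\sum_kE[(e_k-1)\partial_k^2\Psi(x^s)]=\frac{s^{1/2}}2\sum_kE[e_k\,\partial_k^3\Psi(x^s)].\tag{5.5}$$

Fix $I$, and let $b_k=\sum_{J\supseteq I}|J|^{-1/2}1_J(k)$. Then $|\partial_kZ_I|\le b_k$, and $|\partial_k^rM_I|\le\varepsilon b_k^r$ for $r=1,2,3$. So the first three derivatives of $\cos M_I$ in $x_k$ are bounded by $\varepsilon b_k$, $2\varepsilon b_k^2$ and $5\varepsilon b_k^3$. Leibniz' rule gives

$$\big|\partial_k^3(\sin Z_I\cos M_I)+\delta^3|I|^{-3/2}w_{Ik}^3\cos Z_I\cos M_I\big|\le14\varepsilon b_k^3 .$$

By Minkowski's inequality, $\sum_kb_k^3\le(\sum_{J\supseteq I}|J|^{-1/6})^3\le8|I|^{-1/2}$.

Now evaluate at $x^s$, whose coordinates are independent with mean 0 and variance 1. Then $\|Z_I\|_2\le\delta$. Since $\cos a\cos b\ge1-|a|-|b|$ and $Ee_k^2=2$,

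$$E[e_k\cos Z_I\cos M_I]\ge1-2^{1/2}(\delta+\|M_I\|_2).$$

Also $1/64\le|I|^{-1}\sum_kw_{Ik}^3\le1$. Combining these facts,

$$-\sum_kE[e_k\partial_k^3\Psi(x^s)]\ge\delta^3\Big\{\Big(\frac1{64}-2^{1/2}\delta\Big)\Sigma-2^{1/2}\sum_I\alpha_I\|M_I\|_2\Big\}-112\,\varepsilon\Sigma .\tag{5.6}$$

For fixed $x$, the sums of $\varepsilon\psi_J(t)\cos Z_J$ over successive generations form a martingale in $t$ under $\mu$. Its second moment is at most $2\varepsilon^2\Sigma$. By (5.4) and Doob's inequality,

$$2\sum_I\alpha_IM_I^2=\int\sum_I|\psi_I|M_I^2\,d\mu\le2A\int\max_{I\ni t}M_I^2\,d\mu(t)\le16\delta^2\Sigma .$$

The Cauchy–Schwarz inequality now gives $\sum\alpha_I\|M_I\|_2\le8^{1/2}\delta\Sigma$. So the right side of (5.6) is at least $[\delta^3(1/64-6\delta)-112\varepsilon]\Sigma$. This is at least $\delta^3\Sigma/200$ once $A$ exceeds an absolute constant. Integrate (5.5) over $0<s<1$ and use (5.4). □

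**Theorem 5.1.** *For every construction and every $p\ge1$,*

$$N^{1/2}\Big(E\int|V_N-U|^p\,d\mu\Big)^{1/p}\ge c_p\Big(\int(1+\Lambda_N)^{p/2}\,d\mu\Big)^{1/p}-C_p .$$

**Proof.** Take the forest of Lemma 3.2(a). By Lemma 2.2 it suffices to prove

$$\int(1+\Pi)^{p/2}d\mu\le C_p+C_pE\int|S-W|^p\,d\mu .\tag{5.7}$$

Lemma 5.1 works at one level $A$, so we condition on the size of $\Pi$. We must check that conditioning preserves most of the branching.

For $r\ge1$ let $E_r=\{2^r\le\Pi<2^{r+1}\}$, a union of cells. Suppose that

$$2^{r-1}\ge A_0\qquad\text{and}\qquad \mu(E_r)\ge\exp(-2^{r-2}).\tag{5.8}$$

Let $\mu'=\mu(\cdot\mid E_r)$, and use primes for the quantities of Definition 3.2 computed from $\mu'$ on the same grids. For a node with $\mu'(I)>0$ let $T_I=\sum_aq_a'\log(q_a'/q_a)$. The comparison of Hellinger distance and relative entropy gives

$$\sum_a\big(\sqrt{q_a}-\sqrt{q_a'}\big)^2\le T_I .$$

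Hence $\sqrt{\pi_I}\le\sqrt{\pi_I'}+\sqrt{T_I}$, and so $\pi_I\le2\pi_I'+2T_I$. With $T(t)=\sum_{I\ni t}T_I$ we get $\min(\Pi',2^{r-1})\ge2^{r-1}-T$ on $E_r$. The chain rule for relative entropy gives

$$\int T\,d\mu'\le\log(1/\mu(E_r))\le2^{r-2}.$$

Therefore $\int\min(\Pi',2^{r-1})\,d\mu'\ge2^{r-2}$. Apply (5.1) and (5.2) to $\mu'$, with $A=2^{r-1}$, at the step sequences of $S$ and $W$. Whatever their joint law, we obtain $E\int|S-W|\,d\mu'\ge c2^{r/2}$. By Jensen's inequality,

$$E\int_{E_r}|S-W|^p\,d\mu\ge c_p2^{rp/2}\mu(E_r).$$

Sum over the $r$ satisfying (5.8). The remaining $E_r$ and the set $\{\Pi<2\}$ contribute at most $C_p$ to the left side of (5.7). □

## 6. Functions of order statistics.

We return to the notation of Section 1.

**Theorem 6.1.** *Let $1\le p<\infty$. If*

(C1) *$g$ is differentiable a.e. $\nu$ and $d\mu=|g'|^pd\nu$ is a finite measure,*

*then*

$$c_pK_N-C_p\kappa_N-R_N\le\Delta_N\le C_pK_N+R_N .\tag{6.1}$$

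*If in addition*

(C2) *$g$ is monotone,*

*then*

$$c_p(R_N+K_N)\le\Delta_N+\kappa_N\le C_p(R_N+K_N).\tag{6.2}$$

*The constants depend only on $p$.*

**Proof.** We have $L_N-L_0=(L_N-g'V_N)+g'(V_N-U)$, and the law of the first term does not depend on the construction. If $\mu=0$, then $\Delta_N=R_N$ and there is nothing to prove. Otherwise normalize $\mu$, which does not change $\Lambda_N$. Theorems 4.1 and 5.1 then give (6.1).

Now let $g$ be nondecreasing, and fix $t$ at which $g'(t)$ exists. Let $\tilde U$ be the quantile transform of $V_N(t)$ having the law of $U(t)$. Theorem 4.1 for the point mass at $t$, together with the optimality of the quantile coupling, gives $\|V_N(t)-\tilde U\|_p\le C_pN^{-1/2}$.

Both $L_N(t)$ and $g'(t)\tilde U$ are nondecreasing functions of $V_N(t)$, so they too are optimally coupled. Consequently every construction satisfies

$$\|L_N(t)-g'(t)V_N(t)\|_p\le\|L_N(t)-L_0(t)\|_p+C_pg'(t)N^{-1/2}.$$

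Taking $L^p(\nu)$ norms yields $R_N\le\Delta_N+C_p\kappa_N$. Together with (6.1) and $\kappa_N\le K_N$, this proves (6.2). For nonincreasing $g$, pass to $-g$. □

**Remark.** The measure $\nu$ may depend on $N$; in particular it may be cut off near 0 and 1, as in [12]. If $\nu$ is a fixed finite measure and $g'$ is Lipschitz on $(0,1)$, then Taylor's formula gives $R_N=O(N^{-1/2})$. In that case (6.1) determines the rate without (C2).

Let $\Lambda_\infty=\sum_{j\ge0}\lambda_j$.

**Corollary 6.1.** *Fix $g$ and $\nu$ satisfying* (C1) *and* (C2). *Then $\Delta_N=O(N^{-1/2})$ if and only if*

$$R_N=O(N^{-1/2})\qquad\text{and}\qquad \int\Lambda_\infty^{p/2}\,d\mu<\infty .$$

*If $\mu$ is not purely atomic, then $N^{1/2}\Delta_N\to\infty$.*

**Proof.** The first claim follows from (6.2) and monotone convergence. On the support of $\mu$,

$$\prod_{j\ge0}(1-\lambda_j(t))=\mu\{t\}/\mu(0,1),$$

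and every factor is positive. So $\Lambda_\infty(t)=\infty$ unless $t$ is an atom. This gives the second claim. □

**Remark.** The positions of the atoms matter as well as their sizes. For $M\ge2$ equal and equally spaced atoms, $1+\Lambda_N\asymp\log\min(M,N)$. On the other hand, let $\mu$ be any probability measure on the points $2^{-i}$. At $t=2^{-i}$ we have $\lambda_j=0$ for $j\ge i+2$, and so $\Lambda_\infty(t)\le2-\log\mu(0,t]$. All moments of $\Lambda_\infty$ are then bounded, whatever the masses are.

**Corollary 6.2.** *Let $g(t)=t$. Let $\phi\ge1$ be nondecreasing and unbounded, with $\phi(4N)\le\phi(N)+1$. Then there is a continuous probability measure $\nu$ for which $\Delta_N\asymp(\phi(N)/N)^{1/2}$ as $N\to\infty$, for every $p\ge1$.*

**Proof.** Let $\mathcal S$ be the infinite set of $i\ge1$ with $\lfloor\phi(4^i)\rfloor>\lfloor\phi(4^{i-1})\rfloor$. Let $\nu$ be the law of $\frac13+\sum_{i\in\mathcal S}d_i4^{-i}$, where the $d_i$ are independent fair digits 0 or 1.

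For $t$ in the support, $B_{2i+1}(t)$ contains exactly those points of the support whose digits agree with those of $t$ through place $i$. Hence $\lambda_{2i-1}+\lambda_{2i}$ lies in $[\frac12,1]$ for $i\in\mathcal S$, and it is zero otherwise. Thus $1+\Lambda_N\asymp\phi(N)$ uniformly on the support. Since $R_N=0$ and $\kappa_N=o(K_N)$, (6.2) applies. □

Since always $\Lambda_N\le1+\log_2N$, no finite $\nu$ has a rate slower than $(\log N/N)^{1/2}$ when $g(t)=t$. Unbounded $g$ can give slower rates.

**Corollary 6.3.** *Let $p=1$ and let $\nu$ be Lebesgue measure. As $N\to\infty$,*

$$\Delta_N\asymp N^{-1/2}\log N\quad\text{for } g=\Phi^{-1},\qquad \Delta_N\asymp N^{-1/2}(\log N)^{3/2}\quad\text{for } g(t)=-\log(1-t).$$

**Proof.** Let $f(t)=-\log t-\log(1-t)$. In both cases $g'(t)\le C/[t(1-t)]$ and $|g''|\le Cf''$.

For $t<1/N$ the first bound gives $E|L_N(t)|\le CN^{1/2}(1+|\log Nt|)$ and $E|L_0(t)|\le Ct^{-1/2}$. So $(0,1/N)$ contributes $O(N^{-1/2})$ under every construction, and likewise for $(1-1/N,1)$. We may therefore restrict $\nu$ to $[1/N,1-1/N]$, where (C1) holds.

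The Taylor remainder of $g$ is at most $C$ times that of $f$. With $k=k(t)$ we have $E(-\log X_{Nk})=\sum_{i=k}^N1/i$, and hence

$$E[X_{Nk}/t-1-\log(X_{Nk}/t)]\le2/(Nt).$$

The symmetric bound holds for $1-X_{Nk}$. Integration gives $R_N=O(N^{-1/2}\log N)$.

The total mass of $\mu$ has order $(\log N)^{1/2}$ in the normal case and $\log N$ in the exponential case. A fixed proportion of it lies in $[N^{-1/2},1-N^{-1/2}]$. For $t$ in this interval and $2^{-j}\le N^{-1/2}/2$, the density $g'$ varies by a bounded factor on $B_j(t)$, so $\lambda_j(t)\ge c$. Therefore $K_N\asymp(\log N/N)^{1/2}\mu(0,1)$ and $\kappa_N=o(K_N)$. Apply (6.2). □

## 7. A lower bound in probability.

Theorem 4.1 of [12] asserts convergence in probability, and a lower bound on a mean could be due to rare events. The next result excludes this for weights of positive dimension. It covers measures with a density as well as singular measures such as the Cantor measure. Monotonicity of $g$ is not needed.

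**Theorem 7.1.** *Suppose that*

(C3) *on some open interval $\nu$ is finite and $g$ has a Lipschitz derivative, and this interval contains a set of positive $\nu$-measure on which $g'\ne0$ and the limit*
$$d(t)=\lim_{r\to0}\frac{\log\nu[t-r,t+r]}{\log r}$$
*exists in $(0,\infty)$.*

*Then there is $c=c(g,\nu)>0$ such that, for every sequence of constructions,*

$$P\Big(\int|L_N-L_0|\,d\nu\ge c\,(\log N/N)^{1/2}\Big)\to1 .$$

*If $\nu$ is carried by a compact subset of that interval, then some sequence of constructions makes the integral $O_p((\log N/N)^{1/2})$.*

**Proof.** Constants here may depend on $g$ and $\nu$. Choose a compact subset $E$ of the set in (C3), of positive measure, on which $\nu[t-r,t+r]\le r^\gamma$ for all $r\le r_0$. This is possible for some $0<\gamma\le1$ and $r_0>0$. Now let $\mu=\nu(\cdot\cap E)/\nu(E)$. Every interval of length $r$ has $\mu$-mass at most $Cr^\gamma$. By the density theorem for measures, $\mu$ has local dimension $d(t)$ a.e. $\mu$.

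We have $|g'|\ge c$ on $E$. Also $\sup_E|L_N-g'V_N|=O_p(N^{-1/2})$, since $\sup|V_N|=O_p(1)$. By Lemma 2.2 it is enough to show that $\int|S-W|\,d\mu\ge cm^{1/2}$ with probability tending to one.

Let $i_1=\lfloor\gamma m/2\rfloor$, and let sums over $j$ run through $m-i_1+3\le j\le m-3$. Put $x_j=\mu(B_j)/\mu(B_{j+1})$. Telescoping gives

$$m^{-1}\sum_j\log x_j(t)\to\tfrac12\gamma\,d(t)\log2\qquad\text{a.e. }\mu .$$

By Fatou's lemma, $\int\sum_j\log x_j\,d\mu\ge cm$ for large $N$.

Partition the line into intervals of length $2^{-j-1}$. For $t$ in one of them, $B_{j+1}(t)$ contains that interval and $B_j(t)$ is covered by five consecutive intervals centered on it. Hence $\int x_j\,d\mu\le5$. For $x\ge1$ and $b\ge3$ we have

$$\log x\le b(1-1/x)+x(\log b)/b .$$

Since $\lambda_j=1-1/x_j$, a large fixed $b$ gives $\int\sum_j\lambda_j\,d\mu\ge cm$.

By Lemma 3.2(b), some forest with this $i_1$ has $\int\Pi\,d\mu\ge cm$. It has $\Pi\le m$, and its nodes satisfy $\mu(I)|I|\le CN^{\gamma(\gamma-1)/2}\le C$. Apply Lemma 5.1 with $A=m$. The values of $\Psi$ at the steps of $W$ and of $S$ have bounded variances, and their means differ by at least $cm$. By Chebyshev's inequality the values themselves differ by at least $cm/2$ with probability tending to one, under any joint law. Now (5.1) gives the lower bound.

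For the last assertion use Theorem 4.1 for the normalized $\nu$, the bound $\Lambda_N\le1+\log_2N$, and the same Taylor estimate. □

The proof uses only the compact set $E$, so the lower bound holds equally for the cut-off process $L_N^*$ of [12].

## 8. Comparison with other results.

Theorem 4.1 of [12] allows a general weight measure but gives no rate. For the uniform quantile process and a locally bounded weight density, Csörgő, Horváth and Shao [7] give a necessary and sufficient condition for the $L^p$ error to be $o_p(1)$ under some construction. Beare and Kaji [2] give a necessary and sufficient condition on a quantile function $g$ for $L_N$ to converge in law in $L^1(0,1)$. Both results are qualitative.

The classical rates concern supremum norms. Csörgő and Révész [8], using the work of Komlós, Major and Tusnády [10], approximate $V_N$ uniformly within $N^{-1/2}\log N$. Weighted versions are in Csörgő, Csörgő, Horváth and Mason [6]. The usual argument that the logarithm is needed rests on exceptional short intervals, and it does not bound an integral norm from below. Beck [3] proves the lower bound $N^{-1/2}(\log N)^{(d-1)/2}$ for uniform approximation of the $d$-dimensional empirical process; this has no logarithm when $d=1$. The transport bounds of [4] and [11] treat a single sum, which corresponds to a point mass here. We know of no earlier two-sided estimate of (1.1) for a general weight measure.

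Several of our devices are borrowed.

- Successive quantile coupling is the method of [10]. The uniform bound $(\log N/N)^{1/2}$ already follows from (4.1) with the ordinary dyadic order. What Section 4 adds is an order of insertion that charges a point only for the scales at which $\mu$ branches near it.
- That order uses the heavy and light edges of Sleator and Tarjan [13]. Random shifts of a dyadic grid are a standard tool.
- The plan of Lemma 5.1, to gain a fixed amount at each scale while paying only a square root in the Lipschitz constant, goes back to the matching theorem of Ajtai, Komlós and Tusnády [1]. Trigonometric damping to keep a multiscale test function bounded is related to Halász' argument for $L^1$ discrepancy [9].
- Identity (5.5) is the usual Gaussian interpolation, combined with the Stein identity for the exponential law.
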